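# SHARP POINTWISE RISK EXPONENTS FOR "MIXED CASE" INTERVAL CENSORED DATA WITH A BOUNDED NUMBER OF INSPECTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\omega_n$ be the two-point local minimax lower bound for estimating a distribution function at a point from "mixed case" interval censored data. Assuming only that each subject is inspected at most $k$ times, with $k\ge2$ fixed, we find the largest power of $\omega_n$ that bounds the risk, up to logarithmic factors, for all distributions and all inspection schemes. This power is $1/3$ for the nonparametric maximum likelihood estimator (NPMLE) and $1/2$ for the pseudo-likelihood estimator. The best possible power is $2/3$, so no estimator always attains the lower bound. A modified NPMLE achieves $2/3$. We also consider points where the distribution function is Lipschitz and the inspections have positive lower density on both sides. There the pseudo-likelihood estimator has risk $O(n^{-1/3})$, while the NPMLE has risk $O(n^{-1/5})$. The order $n^{-1/5}$ occurs, along a subsequence, for a fixed discrete scheme with at most two inspections.

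*Key words and phrases:* Interval censored data, local minimax bound, maximum likelihood, moment matching, pseudo-likelihood, rate of convergence.

## 1. Introduction and Formulation of the Problem

A failure time is interval censored when we learn only between which two inspections it occurred. In the "mixed case" model of Schick and Yu (2000), both the number of inspections and their times are random. Consistency of the NPMLE needs almost no assumption on the inspection scheme; see also Van der Vaart and Wellner (2000).

Much less is known about its accuracy at a point. Groeneboom and Wellner (1992) give the limit distribution for one inspection, and Groeneboom (1996) gives it for two separated inspections with a smooth density. For two inspections without separation, Birgé (1999) and Groeneboom and Ketelaars (2011) study the minimax rate, and Groeneboom (2025) discusses the conjectured behavior of the NPMLE. Wellner and Zhang (2000) obtain a cube root limit for a pseudo-likelihood estimator that ignores the dependence between inspections of the same subject.

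In the mixed case, Song (2004) proved Hellinger rates for the NPMLE and a local minimax lower bound based on two hypotheses. His simulations, together with those of Wellner and Zhang, favor the NPMLE over its competitors. This raises three questions. Does the NPMLE attain the two-point bound whatever the inspection scheme? Is it always as fast as the pseudo-likelihood estimator? Can any estimator always attain the bound? We show that all three answers are negative, and we determine the exact exponents of the losses.

Let $Y$ have distribution function $F$. Let $T_1<\dots<T_K$ be inspection times independent of $Y$, and put $T_0=-\infty$, $T_{K+1}=\infty$. The law $Q$ of $(K,T_1,\dots,T_K)$ is the *scheme*, and the intervals $(T_{j-1},T_j]$ are the *cells*. For each of $n\ge2$ independent subjects we observe the inspection times and the cell containing $Y$.

Let $\mathcal F$ be the class of nondecreasing functions $G$ on $[-\infty,\infty]$ with $G(-\infty)=0$ and $G(\infty)=1$, and write $\Delta_jG=G(T_j)-G(T_{j-1})$. Each $G\in\mathcal F$ defines a law for the data. The inspection measure and the Hellinger distance are

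$$\mu(B)=E\sum_{j=1}^K1_B(T_j),\qquad h^2(F,G)=\frac12E\sum_{j=1}^{K+1}\Big(\sqrt{\Delta_jG}-\sqrt{\Delta_jF}\Big)^2 .$$

For a point $t$, define

$$\omega_n=\omega_n(F,Q,t)=\sup\{|G(t)-F(t)|:G\in\mathcal F,\ h^2(F,G)\le1/n\}.\tag{1.1}$$

Members of $\mathcal F$ are pointwise limits of distribution functions, so requiring $G$ to be a distribution function would not change (1.1). Working with $\mathcal F$ makes the problem symmetric under time reversal.

By the two-point inequality (3.1) of Song (2004), every estimator has mean absolute error at least a constant times $\omega_n$, either at $F$ or at one of the alternatives in (1.1). Song's Theorem 3.1 applies that inequality to a particular perturbation under a separated scheme.

The modulus of continuity is due to Donoho and Liu (1991). Cai and Low (2015) use its local form as a benchmark at each parameter value. For monotone regression, Cator (2011) shows that least squares attains such a benchmark. Polyanskiy and Wu (2019) show that the largest modulus over a convex class determines the minimax risk over that class, with interval censoring as an example. We ask what one estimator can guarantee at every $F$ simultaneously.

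Section 2 introduces the estimators. Section 3 gives upper bounds for their risks and a lower bound for all estimators. Section 4 shows that the exponents found for the NPMLE are sharp. The proofs are in Section 5.

## 2. Characterization of the NPMLE and Two Competitors

Let $I_i$ be the observed cell of subject $i$, and let $G(I_i)$ be the increment of $G$ over it. An NPMLE $\hat F_n$ is any measurable maximizer of $L_n(G)=\prod_iG(I_i)$ over $\mathcal F$. The usual optimality conditions (Groeneboom and Wellner (1992)) say that

$$D_n(r)=\sum_{i=1}^n\Big\{\frac{1[r\in I_i]}{\hat F_n(I_i)}-1\Big\}\le0\quad\text{for all }r,\tag{2.1}$$

with equality on each interval $(a,b]$ between consecutive inspection times for which $\hat F_n(b)>\hat F_n(a)$.

Write $e=\hat F_n-F$. Our upper bounds for the NPMLE rest on the following property.

**Lemma 2.1.** *For every $y>0$, the functions $F+(e-y)^+$ and $F-(-e-y)^+$ belong to $\mathcal F$ and have likelihood at least $L_n(F)$.*

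The *pseudo-likelihood estimator* $\check F_n$ of Wellner and Zhang (2000) is the isotonic regression of the pooled indicators $1[Y_i\le T_{ij}]$ on the times $T_{ij}$, extended in any way to a member of $\mathcal F$. Let $N[s,b]$ be the number of inspections in $[s,b]$, and let $\bar\delta[s,b]$ be the average of their indicators.

The third estimator confines the NPMLE to a confidence interval. Suppose that $K\le k$, and put $\Lambda=50k\log(nk+2)$.

A *window* is a closed interval whose endpoints are inspection times or $\pm\infty$. The *span* of subject $i$ in a window is $(a_i,b_i]$, where $a_i$ and $b_i$ are the first and last of $T_{i0},\dots,T_{i,K_i+1}$ in the window. It may be empty. For each window, each $\ell\le n$, and each $s<t$ that is an inspection time or $-\infty$, consider the sets of subjects whose spans cover every point of $(s,t]$ at least $\ell$ times. If there is one, choose such a set $\mathcal A$ that is minimal under inclusion, using only the inspection times. Let $X(\mathcal A)$ count the subjects in $\mathcal A$ who fail within their spans.

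Define $F_n^+(t)$ as the smallest of $1$ and all the numbers

$$\bar\delta[s,b]+\sqrt{\frac{\Lambda}{N[s,b]}}+\frac{2X(\mathcal A)+\Lambda}{\ell},\tag{2.2}$$

where $s\le b$ are inspection times and $\mathcal A$ is one of the chosen $\ell$-fold covers of $(s,t]$. The last term is omitted if $s\ge t$. We also allow $s=-\infty$, omitting the first two terms. Thus (2.2) adds an upper confidence bound for $F(s)$ to one for $F(t)-F(s)$.

Define $F_n^-(t)$ by time reversal. The *guarded NPMLE* is

$$\tilde F_n(t)=\max\big\{F_n^-(t),\ \min\{\hat F_n(t),F_n^+(t)\}\big\}.$$

It uses no information about $Q$ other than $k$.

## 3. Pointwise Risk of the Estimators: Results

We use the following conditions.

**A.** $K\le k$ almost surely.

**S.** Separation: for some $\eta>0$, almost surely $\Delta_jF\ge\eta$ for all $j$.

**R.** Regularity at $t$: for some $L\ge1$, $|F(s)-F(t)|\le L|s-t|$ for all $s$, and both $\mu[t-z,t]$ and $\mu[t,t+z]$ are at least $z/L$ for $0<z\le1/L$.

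Condition A is assumed throughout. It is stronger than Song's condition $EK<\infty$. Condition S is his condition C, and it implies A with $k=\lfloor1/\eta\rfloor$. In upper bounds, the constants $C$ depend only on $k$, and on $\eta$ or $L$ when S or R is assumed.

### 3.1. The NPMLE

**Theorem 3.1.** *Under A, for all $F$, $Q$, $t$ and $n$,*

$$E|\hat F_n(t)-F(t)|\le C\big\{\omega_n^{1/3}+(\omega_n\log n)^{1/2}\big\}.$$

*Under S, the right side can be replaced by $C(\omega_n^2\log n)^{1/3}$. With probability at least $1-1/n$, the same bounds hold for $|\hat F_n(t)-F(t)|$ at all $t$ simultaneously.*

No smoothness is required, and both $F$ and $Q$ may have atoms or singular parts.

### 3.2. The two competitors

**Theorem 3.2.** *Under A, $E|\check F_n(t)-F(t)|\le C\omega_n^{1/2}$. Under S, the bound is $C\omega_n$. For uniform $F$ and all large $n$, there is a scheme with $K\le2$ for which, at $t=1/2$, $\omega_n\le Cn^{-1/2}$ and this risk is at least $cn^{-1/4}$, with absolute constants $c,C>0$.*

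**Theorem 3.3.** *Under A,*

$$E|\tilde F_n(t)-F(t)|\le\min\big\{C\omega_n^{2/3}\log n,\ \ E|\hat F_n(t)-F(t)|+C/n\big\}.$$

*Under S, this risk is also at most $C\omega_n(\log n)^{1/2}$.*

### 3.3. A lower bound for all estimators

The exponent $2/3$ cannot be improved, even if the scheme is known.

**Theorem 3.4.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all large $n$ there are a scheme $Q$ with $K\le2$, a point $t$, and a finite family $\mathcal F_n$ of distribution functions such that*

$$\omega_n(F,Q,t)\le C_\varepsilon n^{-1/2}\quad\text{for every }F\in\mathcal F_n,$$

*while every estimator $\hat\theta$ satisfies $\max_{F\in\mathcal F_n}E_F|\hat\theta-F(t)|\ge n^{-1/3-\varepsilon}$.*

## 4. Efficiency of the NPMLE

**Theorem 4.1.** *Let $F$ be uniform on $[0,1]$. There are constants $c,C>0$ such that, for all large $n$, some scheme with $K\le2$ and some $t\in\{1/8,7/8\}$ satisfy*

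$$\omega_n\le Cn^{-1/2},\qquad E|\hat F_n(t)-F(t)|\ge cn^{-1/6}.$$

*The same holds with $n^{-1/3}$ in place of $n^{-1/6}$ for a scheme satisfying S with $\eta=1/16$.*

In the first of these schemes, two sample proportions suffice to estimate $F(t)$ without bias and with error $O(n^{-1/2})$.

Define the *exponent* of a sequence of estimators as the supremum of those $\beta$ for which, for some $C$, the risk is at most $C\omega_n^\beta(1+\log n)^C$ for all $n$, all $t$ and all pairs $(F,Q)$ under consideration. The exponent cannot exceed $1$, since inspecting every subject at $t$ alone gives a binomial problem. The preceding theorems therefore give the following.

**Corollary 4.1.** *For fixed $k\ge2$ and $0<\eta\le1/16$, the exponents are:*

| | NPMLE | Pseudo-likelihood | Guarded NPMLE | Best possible |
|---|---|---|---|---|
| Under A | $1/3$ | $1/2$ | $2/3$ | $2/3$ |
| Under A and S | $2/3$ | $1$ | $1$ | $1$ |

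The schemes in the lower bounds above depend on $n$. The NPMLE can also be slower than the pseudo-likelihood estimator when $F$ and $Q$ are fixed.

**Theorem 4.2.** (i) *Under A and R,*

$$E|\check F_n(t)-F(t)|\le Cn^{-1/3},\qquad E|\hat F_n(t)-F(t)|\le Cn^{-1/5}.$$

*If S also holds, the second bound improves to $C(\log n/n)^{1/4}$.*

(ii) *Let $F$ be uniform on $[0,1]$. There are a fixed scheme with $K\le2$ and a point $t$ satisfying R such that*

$$\limsup_{n\to\infty}n^{1/5}E|\hat F_n(t)-F(t)|>0.$$

*There is another such pair, also satisfying S, for which this holds with $n^{1/4}$ in place of $n^{1/5}$.*

The mechanism resembles that of Neyman and Scott (1948). Monotonicity biases the fit at many distant inspection times in the same direction. The full likelihood carries the average of these biases to $t$, through subjects who are inspected in both places.

Our examples are discrete, so they do not contradict the results and conjectures for smooth inspection densities. We do not determine the optimal logarithmic factors, and we do not treat unbounded $K$.

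## 5. Pointwise Risk of the Estimators: Proofs

Total variation is at most $\sqrt2$ times Hellinger distance. Applying this conditionally on the inspection times gives the first of the inequalities

$$h^2(F,G)\ge\frac1{2k}\int(G-F)^2d\mu,\qquad h^2(F,G)\le\frac2\eta\int(G-F)^2d\mu\quad\text{under S}.\tag{5.1}$$

The second follows from

$$(\sqrt{p'}-\sqrt p)^2\le\min\{|p'-p|,\ (p'-p)^2/p\}.\tag{5.2}$$

By convexity, $h^2(F,F+\lambda(G-F))\le\lambda h^2(F,G)$ for $0\le\lambda\le1$. In particular $\omega_n\ge1/(2n)$, so events of probability $C/n$ can be ignored in risk bounds involving $\omega_n$. By time reversal, it suffices to bound upward errors.

### 5.1. Upper bounds for the NPMLE

We combine a lattice inequality, as in Topkis (1978), with an iteration over level sets of the kind used for elliptic equations by Stampacchia (1965).

**Proof of Lemma 2.1.** Let $A=\hat F_n$ and $B=F+y$ on $[-\infty,\infty]$. Over any cell, the increment of $A\vee B$ lies between those of $A$ and $B$. The increments of $A\vee B$ and $A\wedge B$ have the same sum as those of $A$ and $B$, so their product is at least as large.

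Both $A\wedge B$ and $G_y=(A\vee B)-y=F+(e-y)^+$ belong to $\mathcal F$. Hence

$$L_n(G_y)\,L_n(A\wedge B)\ge L_n(F)\,L_n(\hat F_n).$$

Since $L_n(A\wedge B)\le L_n(\hat F_n)$ and $L_n(\hat F_n)>0$, we get $L_n(G_y)\ge L_n(F)$. The other assertion follows by time reversal. ∎

**Lemma 5.1.** *Let $\gamma=1/2$ under A, or $\gamma=1/3$ under S. With probability at least $1-1/n$, the following holds for every $J\ge1$ and every union $B$ of at most $J$ intervals. If $G\in\mathcal F$ equals $F$ outside $B$ and $L_n(G)\ge L_n(F)$, then*

$$nh^2(F,G)\le C\{J\log n+(n\mu(B))^\gamma\}.$$

**Proof.** Partition the line into at most $Cn$ intervals, each either a single point or of $\mu$-measure at most $1/n$. Enlarging $B$ to a union of these pieces increases $n\mu(B)$ by at most $2J$. So for each $J$ we need consider only $(Cn)^{2J}$ sets. Fix one with $\mu(B)>0$, and define $\epsilon$ by $n\epsilon=J\log n+(n\mu(B))^\gamma$.

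We show that, for some $c>0$ and all large constants $A$, the probability that some $G$ as in the lemma has $h^2(F,G)\ge A\epsilon$ is at most $4\exp(-cAn\epsilon)$. Summing over $B$ and $J$ then proves the lemma.

Monotone functions with values in $[0,1]$ have bracketing entropy at most $C/z$ at radius $z$, in $L_1$ or $L_2$ of any probability measure (Van der Vaart and Wellner (1996), Theorem 2.7.5).

Let $\gamma=1/2$. There are at most $\exp(C\mu(B)/\epsilon)\le\exp(Cn\epsilon)$ brackets $[l,u]$ covering our functions, with $l=u=F$ outside $B$ and $\int(u-l)d\mu\le\epsilon$. Put $\bar p_j=u(T_j)-l(T_{j-1})$. For $G$ in the bracket, $\bar p_j\ge\Delta_jG$ and $E\sum_j(\bar p_j-\Delta_jG)\le\epsilon$. If the bracket contains a $G$ with $h^2(F,G)\ge A\epsilon$, the triangle inequality gives

$$E\sum_j(\bar p_j\,\Delta_jF)^{1/2}\le1+\epsilon/2-(\sqrt A-1)^2\epsilon\le1-A\epsilon/2 .$$

By Markov's inequality for the square root of the likelihood ratio, the likelihood formed from $\bar p$ reaches $L_n(F)$ with probability at most $\exp(-An\epsilon/2)$. Summing over brackets gives the claim.

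Under S, replace $G$ by $(F+G)/2$. The likelihood inequality is preserved by concavity, and by (5.1) the distance from $F$ changes by a bounded factor. All cell probabilities are now at least $\eta/2$. The square roots of the densities therefore have $L_2$ bracketing entropy $\mathcal H(z)\le C\mu(B)^{1/2}/z$.

Theorem 1 of Wong and Shen (1995) gives absolute constants $c_1,c_2,c_3>0$ with this property. If $\int_0^{\sqrt2d}\mathcal H^{1/2}(z/c_1)dz\le c_2\sqrt n\,d^2$, then the probability that some density at distance at least $d$ has likelihood at least that of the truth is at most $4\exp(-c_3nd^2)$. The integral condition holds when $nd^2\ge C(n\mu(B))^{1/3}$, which gives the claim. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma 5.1. For $0<y\le1$, put $G_y=F+(e-y)^+$ and $H(y)=nh^2(F,G_y)$. The set

$$B=\bigcup_{1\le j\le2/y}\{s:F(s)<jy/2,\ \hat F_n(s)>(j+1)y/2\}$$

is a union of at most $2/y$ intervals, and $\{e>y\}\subset B\subset\{e>y/2\}$. On $B$ we have $G_{y/4}-F>y/4$, so (5.1) gives $n\mu(B)\le Cy^{-2}H(y/4)$. By Lemmas 2.1 and 5.1,

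$$H(y)\le C\big\{y^{-1}\log n+\big(y^{-2}H(y/4)\big)^\gamma\big\}.$$

Let $\Phi(y)=y^{-2}+y^{-1}\log n$ if $\gamma=1/2$, and $\Phi(y)=y^{-1}\log n$ if $\gamma=1/3$. Then $\Phi(y/4)\le16\Phi(y)$ and $(y^{-2}\Phi(y))^\gamma\le C\Phi(y)$. The number $A=\sup_yH(y)/\Phi(y)$ is finite because $H\le n$, and it satisfies $A\le C(1+A^\gamma)$. Therefore

$$H(y)\le C\Phi(y),\qquad0<y\le1.\tag{5.3}$$

Suppose $e(t)=2y>0$, so that $G_y(t)-F(t)=y$. For $\lambda=1/(C\Phi(y))$, the function $F+\lambda(G_y-F)$ is allowed in (1.1). Hence

$$y\le C\omega_n(y^{-2}+y^{-1}\log n),$$

which gives the first bound. Under S, (5.1) allows $\lambda=(C\Phi(y))^{-1/2}$, and we obtain $y^3\le C\omega_n^2\log n$. ∎

### 5.2. The two competitors

For $x>0$ and $r\le t$, write $B_r=\{s\ge r:F(s)<F(t)+x\}$. The number $N$ of inspections in a fixed set $B$ dominates a binomial variable with parameters $n$ and $\mu(B)/k$. Thus

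$$E(1+N)^{-1/2}\le C(n\mu(B))^{-1/2}.\tag{5.4}$$

**Proof of Theorem 3.2.** Condition on the inspection times. Suppose $B_t$ contains $N\ge1$ inspections, the first at $s$ and the last at $b$. The min-max formula for isotonic regression gives $\check F_n(t)\le\max_{a\le s}\bar\delta[a,b]$. Each of these averages has mean at most $F(t)+x$.

Order the inspections leftwards from $b$, and let $S_i$ be the sum of the first $i$ centered indicators. Grouping inspections by their rank within the subject writes $S_i$ as a sum of $k$ martingales, each with variance at most $i$. Doob's inequality on dyadic ranges gives $E\sup_{i\ge N}|S_i|/i\le CN^{-1/2}$. By (5.4),

$$E(\check F_n(t)-F(t))^+\le x+C(n\mu(B_t))^{-1/2}.\tag{5.5}$$

Take $x=2\omega_n$. We may assume $F(t)+x\le1$, since otherwise the upward error is below $x$. The function equal to $F(t)+x$ on $B_t$ and to $F$ elsewhere belongs to $\mathcal F$ and is not allowed in (1.1). So (5.2) and (5.1) give

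$$n\mu(B_t)\ge1/x,\qquad\text{and}\qquad n\mu(B_t)\ge\eta/(2x^2)\quad\text{under S}.\tag{5.6}$$

Both upper bounds follow.

For the example, let $t=1/2$ and $s=t-1/n$. Inspect at both $s$ and $t$ with probability $n^{-1/2}$, and otherwise only at $s$. If $h^2(F,G)\le1/n$, then $|G(s)-F(s)|$ and $G(t)-G(s)$ are $O(n^{-1/2})$. Hence $\omega_n\le Cn^{-1/2}$. Since $t$ is the last inspection time, $\check F_n(t)$ is at least the average of the roughly $\sqrt n$ indicators there. The central limit theorem gives the lower bound. ∎

**Proof of Theorem 4.2(i).** For $\check F_n$, take $x=n^{-1/3}$ in (5.5). If $e(t)=3y>0$, then $G_y-F\ge y$ on $[t,t+y/L]$. By R, (5.1) and (5.3), $ny^3\le C\Phi(y)$ with probability at least $1-1/n$. This gives both bounds for $\hat F_n$. ∎

**Proof of Theorem 3.3.** *Coverage.* Condition on the inspection times. By Hoeffding's inequality over subjects, $\bar\delta[s,b]$ is within $(\Lambda/N[s,b])^{1/2}$ of its mean, except with probability $2\exp(-2\Lambda/k)$. Each $X=X(\mathcal A)$ is a sum of independent Bernoulli variables. By Chernoff's bounds, $EX\le2X+\Lambda$ and $X\le2EX+\Lambda$, except with probability $2\exp(-\Lambda/8)$.

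There are at most $(nk+2)^4$ statistics of each kind, so all these inequalities hold with probability at least $1-C/n$. We work on this event and its time reversal. The mean of $\bar\delta[s,b]$ is at least $F(s)$, and $EX(\mathcal A)\ge\ell\{F(t)-F(s)\}$. Hence $F_n^-(t)\le F(t)\le F_n^+(t)$, and

$$|\tilde F_n(t)-F(t)|\le\min\{|e(t)|,\ F_n^+(t)-F_n^-(t)\}.$$

This proves the comparison with the NPMLE. Under S, use (2.2) with the first and last inspections in $B_t$, and apply (5.4) and (5.6). It remains to bound $F_n^+(t)-F(t)$ under A alone.

*Two consequences of* (1.1). Put $x=2\omega_n^{2/3}$ and $\lambda=\omega_n^{1/3}$. Then $\lambda x=2\omega_n$ and $\lambda^2/x=1/2$. We may assume that $F(t)+x\le1$ and that $x\log n$ is below a small constant. Define

$$I=\{r\le t:n\mu(B_r)\le x^{-2}\},\qquad W=\{s\in[-\infty,\infty]:|F(s)-F(t)|\le2x\}.$$

Let $p(r)$ be the probability that a subject's cell containing $r$ has both endpoints in $W$. We claim that

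$$F(r)>F(t)-x\quad\text{and}\quad np(r)\ge\frac1{2\omega_n}\qquad\text{for all }r\in I.\tag{5.7}$$

If the first assertion fails, then $u=\lambda(x-|F-F(t)|)^+$ vanishes outside $B_r$, and $F+u\in\mathcal F$. Since $|\Delta_ju|\le\lambda\min(x,\Delta_jF)$, the quantity (5.2) is at most $\lambda^2x$ for each cell with an endpoint in $B_r$. Thus $nh^2(F,F+u)\le n\mu(B_r)\lambda^2x\le1/2$. This contradicts $u(t)=2\omega_n$.

For the second assertion, take

$$u=\lambda\min\{x,(F(t)+x-F)^+\}\,1_{[r,\infty)}.$$

Again $F+u\in\mathcal F$ and $u(t)=2\omega_n$. The bound $\lambda^2x$ still applies to cells not containing $r$. A cell containing $r$ is affected only if its right endpoint is in $B_r$, and that endpoint is then in $W$. If its left endpoint is outside $W$, then $\Delta_jF\ge x$ and the same bound applies. Otherwise (5.2) is at most $2\omega_n$. Hence $1<nh^2(F,F+u)\le1/2+\omega_nnp(r)$, which proves (5.7).

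*A good choice in* (2.2). Take the window formed by the extreme points of $W$ among the inspection times and $\pm\infty$. The event defining $p(r)$ is that the subject's span contains $r$. As $r$ varies, these events pick out at most $4n+1$ subsets of any $2n$ subjects.

Vapnik's relative deviation inequality (Anthony and Shawe-Taylor (1993)) therefore bounds the probability that some empirical frequency is below $p(r)-z\sqrt{p(r)}$ by $4(4n+1)\exp(-nz^2/4)$. Take $z^2=1/(8n\omega_n)$. With probability at least $1-C/n$, every point of $I$ lies in at least $\ell=\lceil1/(4\omega_n)\rceil$ spans.

A minimal $\ell$-fold cover contains no point more than $2\ell$ times. Indeed, among the spans through a point, the $\ell$ reaching furthest left and the $\ell$ reaching furthest right make all others redundant. So whenever $(s,t]\subset I$, the chosen cover satisfies $EX(\mathcal A)\le2\ell\cdot4x$. The last term in (2.2) is then at most $32x+12\Lambda\omega_n$.

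If $I=(-\infty,t]$, take $s=-\infty$. Otherwise let $r_0=\sup((-\infty,t]\setminus I)$. Then $(r_0,t]\subset I$, and $n\mu(B_{r_0})\ge x^{-2}$ by continuity of $\mu$ along decreasing sets. Take for $s$ and $b$ the first and last inspections in $B_{r_0}$. The first two terms of (2.2) sum to at most $F(t)+x+2(\Lambda/N[s,b])^{1/2}$. Using (5.4), which also covers the event that there are no such inspections, we get

$$E(F_n^+(t)-F(t))^+\le C(x\sqrt\Lambda+\Lambda\omega_n+1/n)\le C\omega_n^{2/3}\log n.\qquad∎$$

### 5.3. The lower bound for all estimators

We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). A single generation of the tree below resembles the one-sided contamination model of Carpentier, Delattre, Roquain and Verzelen (2021).

**Proof of Theorem 3.4.** Fix an integer $D>1/(3\varepsilon)$. Constants in this proof may depend on $D$. Put $b=\lfloor n^{1/(3D)}\rfloor$, $m=b^D$ and $x=1/(bm)$.

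*The scheme.* Take two $b$-ary trees of depth $D$, called positive and negative, with a common root. Number the nodes $0,1,\dots$ in order of depth, and give node $v$ with number $i$ the level $\beta_v=1/4+i/(8m)\in[1/4,3/4]$.

Each node other than the root has an *entrance* time $\beta_v$ and an *exit* time $\beta_v\pm x$, with the sign of its tree. The root has only the exit time $t=1/4$. The scheme chooses uniformly among the following inspection patterns:

- for each edge, the exit of the parent together with the entrance of the child;
- for each leaf, its exit alone.

There are between $4m$ and $6m$ patterns.

*The priors.* Attach numbers $\theta_v$ to the nodes, with $|\theta_v|\le j+1$ at depth $j$. They are nondecreasing away from the root in the positive tree and nonincreasing in the negative tree. Set

$$F(\text{exit of }v)=\beta_v+x\theta_v,\qquad F(\text{entrance of }v)=\beta_v+x\theta_{\mathrm{parent}(v)}.$$

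Interpolate linearly, with $F(0)=0$ and $F(1)=1$. For large $n$ this is a distribution function.

The root value is $0$ under one prior and $1$ under the other. For a node of depth $j$, let $z_l=\pm(j+l/(2D))$, $0\le l\le2D$, with the sign of its tree. Let $P_l$ be the Lagrange basis polynomials for these points. Given the value $\theta$ of their parent, children receive independent values with law

$$\alpha\,\delta_\theta+\sum_{l=0}^{2D}\Big\{\frac1{2D+1}-\alpha P_l(\theta)\Big\}\delta_{z_l}.\tag{5.8}$$

Here $\alpha>0$ is so small that all weights are positive for $|\theta|\le j\le D$. By the interpolation formula, the first $2D$ moments of (5.8) do not depend on $\theta$.

Let $\mathcal F_n$ consist of the outcomes for which, in each tree, every internal node has at least $\alpha b/2$ children sharing its value. Under both priors, $\mathcal F_n$ has probability at least $1-Cm\exp(-\alpha b/8)\to1$.

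*The modulus is small.* Let $F\in\mathcal F_n$, $h^2(F,G)\le1/n$ and $u=G-F$. The positive tree contains a $\lceil\alpha b/2\rceil$-ary subtree of depth $D$ on which $\theta_v$ is constant. At each of its nodes other than the root, $F$ is flat between entrance and exit. Since $G$ is monotone, $u(\text{entrance})\le u(\text{exit})$ there. Along any path from the root to a leaf of the subtree,

$$u(t)\le\sum_{\text{edges}}|\Delta u|+|u(\text{exit of the leaf})|,\tag{5.9}$$

where $\Delta$ is the increment over the middle cell of the edge's pattern.

Put $d=|\sqrt{\Delta G}-\sqrt{\Delta F}|$. The sum of $d^2$ over all cells of all patterns is at most $12m/n$. The subtree has at least $cb^j$ edges into depth $j$, so the mean of $d^2$ over them is at most $Cm/(nb^j)$. Each of these edges has $\Delta F\le b^j/m$. Since $|\Delta u|\le2d\sqrt{\Delta F}+d^2$, the mean of $|\Delta u|$ is at most $Cn^{-1/2}$.

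The same bound holds for the mean of $|u|$ over the leaves of the subtree, of which there are at least $cm$. Averaging (5.9) over paths gives $u(t)\le Cn^{-1/2}$. The negative tree gives $u(t)\ge-Cn^{-1/2}$.

*The priors cannot be distinguished.* Let $X_v$ be the data from the patterns containing the exit of $v$. Condition on the inspection times. With probability tending to one, each $X_v$ involves at most $2bm^2$ subjects.

The law of $X_v$ depends only on $\theta_v$. Its likelihood ratio with respect to $\theta_v=0$ is $\prod_i(1+x\theta_v\zeta_i)$, where the $\zeta_i$ are independent, centered and bounded by $4$. The coefficient of $\theta_v^l$ in this polynomial has $L_2$ norm at most $(4x\sqrt{2bm^2})^l\le(Cb^{-1/2})^l$. After mixing over (5.8), the terms with $l\le2D$ do not depend on the parent's value. So changing that value changes the law of $X_v$ by at most $\tau=Cb^{-D-1/2}$ in total variation.

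Let $\tau_v$ be the largest total variation distance between the joint laws of the data of all strict descendants of $v$, for two values of $\theta_v$. It is zero at leaves. For a child $w$ of $v$, replace the data below $w$ by an independent sample from one fixed such law. This costs at most $\tau_w$ under each value of $\theta_v$. Hence

$$\tau_v\le\sum_{w\text{ child of }v}(\tau+2\tau_w),$$

and at the root $\tau_v\le Cm\tau\to0$. The root's own data contribute $O(b^{-1/2})$.

The two mixtures of the whole sample therefore have total variation distance $o(1)$, also after conditioning the priors on $\mathcal F_n$. Their values of $F(t)$ differ by $x$. Every estimator thus has maximal risk at least $x/3\ge n^{-1/3-\varepsilon}$ for large $n$. ∎

### 5.4. Lower bounds for the NPMLE

Let $F$ be uniform on $[0,1]$. A *pattern* is a set of one or two inspection times, and its *weight* is $n$ times its probability. A pattern listed twice is treated as two patterns.

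Fix $q\in\{1,2\}$ and a small constant $\rho>0$, and let the integer $m$ tend to infinity with $n$. Put $M=m^2/\rho^2$ and $a_j=3/8+(j-1)/(4m)$ for $1\le j\le m$. Choose two *probes* $s_+=1/8+o(1)$ and $s_-=1-s_+$. *Block* $j$ consists of the following patterns.

- If $q=1$, put $b_j=a_j+m^{-2}$. Use $\{a_j\}$ and $\{b_j\}$, each with weight $M$.
- If $q=2$, put $b_j=a_j+m/M$, and split $(a_j,b_j]$ into $m$ intervals $(s,s+1/M]$. For each of them use $\{s,s+1/M\}$ and $\{s,s+1/(2M)\}$, each with weight $M$. Their middle cells are called *short*.
- In both cases add two *links*, $\{s_+,b_j\}$ and $\{a_j,s_-\}$, with weights $\rho^{-1}m^{q+1}(b_j-s_+)$ and $\rho^{-1}m^{q+1}(s_--a_j)$.

The blocks have total weight $O(m^{q+2})$. All other patterns of the scheme are called *foreign*. Let $\Sigma_\pm$ be the derivative at $\hat F_n$ of the log-likelihood of the links with respect to $\pm G(s_\pm)$.

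**Lemma 5.2.** *There is an absolute constant $\rho>0$ such that, with $\kappa=\rho^2/100$, the following holds. Suppose the expected number of distinct foreign patterns in the sample is $o(m)$. Then, with probability at least $3/4-o(1)$, for at least one choice of sign,*

$$\pm e(s_\pm)>\frac{\kappa}{10m}\qquad\text{or}\qquad\Sigma_\pm\ge\kappa m^{q+1}.$$

**Proof.** Constants $C$ in this proof do not depend on $\rho$.

*Step 1: a global bound.* For an observed pattern $\tau$, let $n_\tau$ be its count. Let $p_\tau$, $\pi_\tau$ and $g_\tau$ be its true, empirical and fitted vectors of cell probabilities, and put

$$R_\tau=\|\pi_\tau-p_\tau\|_1+\|\pi_\tau-g_\tau\|_1 .$$

Then $|e(s)|\le R_\tau$ for $s\in\tau$. By Chernoff's bound, with probability tending to one, all block counts are within a factor $1+o(1)$ of their weights.

Since $L_n(\hat F_n)\ge L_n(F)$,

$$\sum_\tau n_\tau\mathrm{KL}(\pi_\tau\|g_\tau)\le\sum_\tau n_\tau\mathrm{KL}(\pi_\tau\|p_\tau).$$

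Given the counts, each term on the right has mean at most $2$, by comparison with Pearson's statistic. The expected number of observed patterns is at most $5m^q$. Pinsker's and Markov's inequalities show that, with probability at least $3/4$,

$$\sum_\tau n_\tau R_\tau^2\le320m^q.\tag{5.10}$$

We work on these events. Applied to the links, (5.10) shows that $e\to0$ uniformly at the probes and at all $a_j$ and $b_j$. By monotonicity, $e\to0$ uniformly on the intervals $[a_j,b_j]$ as well. Thus every cell of a block pattern that is not short has fitted probability at least $1/10$.

Call block $j$, $1<j<m$, *good* if two conditions hold:

- $\sum n_\tau R_\tau^2\le64000m^{q-1}$ within each of the blocks $j-1$, $j$, $j+1$;
- no foreign inspection lies in $[a_{j-1},b_{j+1}]$.

Outside an event of probability $o(1)$, at least $97\%$ of the blocks are good. For a good block, the links give $|e|\le C\sqrt\rho/m$ at $b_{j-1}$, $a_j$, $b_j$ and $a_{j+1}$. For small $\rho$, it follows that $\hat F_n$ increases over both adjacent gaps, so $D_n=0$ on them.

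*Step 2: the mass of the blocks is overestimated.* We show that

$$\frac1m\sum_{j=1}^m\{e(b_j)-e(a_j)\}\ge\frac{2\kappa}m.\tag{5.11}$$

Write $D_n(r)=\sum_\tau n_\tau\{\pi_\tau(r)/g_\tau(r)-1\}$, where $r$ selects the cell containing it and $0/0=0$. Let block $j$ be good and $r\in(a_j,b_j]$. By (2.1), $D_n(r)-D_n(a_j)\le0$. Only patterns of block $j$ contribute to this difference. Each of their cells that is not short contributes at most $10n_\tau R_\tau$ in absolute value.

Let $q=1$, and write $\bar\delta_s$ for the proportion of failures in the pattern $\{s\}$. The pattern $\{a_j\}$ contributes

$$n_\tau\,\frac{\hat F_n(a_j)-\bar\delta_{a_j}}{\hat F_n(a_j)\{1-\hat F_n(a_j)\}},$$

and the link contributes at most $C\rho^{-1/2}m$ in absolute value. Hence $\hat F_n(a_j)\le\bar\delta_{a_j}+C\rho^{3/2}/m$. Comparison with the gap on the right gives $\hat F_n(b_j)\ge\bar\delta_{b_j}-C\rho^{3/2}/m$.

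Given the counts, the differences $\bar\delta_{b_j}-\bar\delta_{a_j}$ are independent and asymptotically normal, with standard deviations at least $0.68\rho/m$. With probability tending to one, at least a fifth of them exceed $\rho/(2m)$. For small $\rho$, at least $17\%$ of the blocks therefore have fitted mass at least $\rho/(4m)$. The true mass of each block is $m^{-2}$, so (5.11) follows.

Let $q=2$. A block contains at most $3mM$ subjects. By the Cauchy–Schwarz inequality, the cells that are not short contribute at most $Cm\sqrt M=C\rho M$ in absolute value. Fix one interval $(s,s+1/M]$ and let $g$ be its fitted mass. Let $X_1$ and $X_2$ be the numbers of failures in the short cells of its two patterns. Both cells have fitted mass at most $g$. Taking $r$ first in the right half of the interval and then in the left half gives

$$X_1\le gM(1+C\rho),\qquad X_1+X_2\le2gM(1+C\rho).$$

Thus $g\ge Z/\{M(1+C\rho)\}$, where $Z=\max\{X_1,(X_1+X_2)/2\}$.

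Given the counts, $X_1$ and $X_2$ are independent binomial variables, asymptotically Poisson with means $1$ and $1/2$. Hence

$$EZ\ge EX_1+\tfrac12P(X_1=0,\ X_2\ge1)\ge1.072-o(1).$$

The variables $Z$ are conditionally independent and nonnegative, with bounded second moments. Their sum over a block is therefore at least $1.07m$, except with probability $\exp(-cm)$. For small $\rho$, every good block then has fitted mass at least $1.06$ times its true mass $\rho^2/m$. Since $0.97\times1.06>1.02$, (5.11) follows.

*Step 3: the links transmit the bias.* By (5.11), either $m^{-1}\sum e(b_j)\ge\kappa/m$ or $m^{-1}\sum e(a_j)\le-\kappa/m$. The two cases are treated alike, so consider the first. Summing over the links $\tau=\{s_+,b_j\}$,

$$\Sigma_+=\sum_\tau n_\tau\Big(\frac{\pi_{\tau1}}{g_{\tau1}}-\frac{\pi_{\tau2}}{g_{\tau2}}\Big),\qquad\frac{\pi_{\tau i}}{g_{\tau i}}=1+\frac{\pi_{\tau i}-p_{\tau i}}{p_{\tau i}}-\frac{g_{\tau i}-p_{\tau i}}{p_{\tau i}}+O(R_\tau^2).$$

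The remainders total $O(m^q)$ by (5.10). The centered terms total $O_p(m^{(q+2)/2})$. In the remaining terms, replacing counts by weights costs $o(1)\sum n_\tau R_\tau=o(m^{q+1})$. Therefore

$$\Sigma_+=\rho^{-1}m^{q+2}\Big\{\frac1m\sum_je(b_j)-\frac{e(s_+)}{ms_+}\sum_jb_j+o_p(1/m)\Big\}.$$

The coefficient $\sum_jb_j/(ms_+)$ tends to $4$. If $e(s_+)\le\kappa/(10m)$ and $\rho\le1/3$, this gives $\Sigma_+\ge\kappa m^{q+1}$ outside an event of probability $o(1)$. ∎

In each application we exclude the second alternative of Lemma 5.2. We do so for the plus sign; the minus sign is its mirror image.

**Proof of Theorem 4.1.** Take $s_+=1/8$.

For the first assertion, let $q=2$ and $m=\lfloor n^{1/6}\rfloor$. Add the patterns $\{s_+-1/n,s_+\}$ and $\{s_-,s_-+1/n\}$, each with weight $\kappa m^3/4$. Divide the remaining probability equally between $\{s_+-1/n\}$ and $\{s_-+1/n\}$. As in the example for Theorem 3.2, $\omega_n\le Cn^{-1/2}$ at both probes.

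By Step 1 above, the fitted value at $s_+$ can be increased without violating monotonicity. The derivative of the full log-likelihood in that direction is therefore at most zero. The added pair contributes at least $-\{1/2+o(1)\}\kappa m^3$ to it. Hence $\Sigma_+<\kappa m^3$. By Lemma 5.2, with probability at least $3/4-o(1)$, the error at one of the probes exceeds $\kappa/(10m)$. So at one of them the risk is at least $cn^{-1/6}$.

For the second assertion, let $q=1$ and $m=\lfloor c_0n^{1/3}\rfloor$, with $c_0$ so small that the blocks have total probability below one. Put the remaining probability on $\{1/16\}$. Then S holds with $\eta=1/16$. Each probe has $\mu$-mass bounded away from zero, so $\omega_n\le Cn^{-1/2}$ by (5.1). Now $\Sigma_\pm\le0$, and Lemma 5.2 gives the result. ∎

**Proof of Theorem 4.2(ii).** Take $q=2$ for the first assertion and $q=1$ for the second. Let $A$ be a large constant. For a rapidly increasing sequence $n_i$, put $m_i=\lfloor(An_i)^{1/(q+3)}\rfloor$. The scheme has three parts:

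- for each $i$, the blocks defined by $(n_i,m_i)$, with probe $s_+=1/8-\kappa/(20m_i)$;
- single inspections at $1/8\pm2^{-l}$ and $7/8\pm2^{-l}$, $l\ge5$, each with probability $2^{-l}$;
- a single inspection at $1/16$, with the remaining probability.

The $i$th system of blocks has probability $O(1/m_i)$. Choose the $n_i$ so that these probabilities sum to less than $1/2$, the earlier systems have $o(m_i)$ patterns, and the later systems have total probability $o(1/n_i)$. Condition R holds at $1/8$ and $7/8$, and S holds if $q=1$.

Let $n=n_i$, $m=m_i$ and $t=1/8$. The second part of the scheme produces $O(\log n)$ distinct patterns on average, so Lemma 5.2 applies. Suppose that $e(s_+)\le\kappa/(10m)$ and $\Sigma_+\ge\kappa m^{q+1}$. Then $g=\hat F_n(s_+)\le t+1/m$, and $g\to1/8$.

Increase $\hat F_n$ at all inspection times $s\ge s_+$ where it equals $g$. This direction is feasible, so its derivative is at most zero. Earlier probes lie to the left of $s_+$, and later ones are unobserved with probability tending to one. Also $\hat F_n(3/8)>g$. Apart from the links at $s_+$, only the single inspections $s=t\pm2^{-l}$ can therefore be involved. Each of those involved contributes $n_s(\bar\delta_s-g)/\{g(1-g)\}$.

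By Chebyshev's inequality, outside an event of probability $O(m^3/n)=o(1)$, all such contributions with $s\ge t+2/m$ are nonnegative. With probability tending to one, the points in $[s_+,t+2/m)$ carry at most $Cn/m$ of these subjects. At these points $s-g\ge-2/m$, and

$$E\sum_sn_s|\bar\delta_s-s|\le C\sqrt{n/m}=o(n/m^2).$$

The single inspections thus contribute at least $-Cn/m^2\ge-2Cm^{q+1}/A$, where $C$ is absolute. For $A>2C/\kappa$ the total derivative is positive, which is a contradiction.

So, with probability at least $3/4-o(1)$, either $e(s_+)>\kappa/(10m)$ or $e(s_-)<-\kappa/(10m)$. By monotonicity,

$$\max\{e(1/8),\,-e(7/8)\}\ge\frac{\kappa}{20m}.$$

At one of these two points, the risk is therefore at least $cn_i^{-1/(q+3)}$ for infinitely many $i$. ∎
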